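\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{geometry}

\newcommand{\x}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\sss}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\T}{\text{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Superlinear Convergence of Parameterized Barzilai-Borwein Methods via a Self-Similar Tile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of the two Barzilai-Borwein (BB) step sizes gives $R$-superlinear convergence on two dimensional quadratics from almost every start. We ask whether this property survives when one alternates between the two step sizes, and when one interpolates between them as in Xu's parameterized BB (PBB) method. The two answers differ. The initial states from which some alternation is only linearly convergent form a fractal tile of positive area, the tame twindragon, and interpolation enlarges this set to its convex hull. Nevertheless, every alternating rule given by finitely many polynomial tests on recent step sizes, including the adaptive BB (ABB) method, is $R$-superlinear almost everywhere. A constant interpolation parameter is $R$-superlinear from every initial state but one. In contrast, the adaptive parameter of the PBB method can create an attracting cycle. In every dimension $n\ge2$, there are open sets of quadratics and starting points, with arbitrarily large condition number $\kappa$, on which the gradient norm is asymptotically reduced by a factor larger than $1-\kappa^{-3/4}$ every two steps.
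\end{abstract}

\section{Introduction}
We study the strictly convex quadratic problem
\begin{equation}\label{quadratic}
\min_{\x\in\mathbb{R}^{n}} f(\x)=\frac12\x^{\T}A\x-\mathbf{b}^{\T}\x
\end{equation}
and the gradient iteration $\x_{k+1}=\x_k-\alpha_k^{-1}\g_k$, $k\ge1$, where $\g_k=A\x_k-\mathbf b$. The steepest descent (SD) step has $\alpha_k=\g_k^{\T}A\g_k/\g_k^{\T}\g_k$. With $\sss_{k-1}=\x_k-\x_{k-1}$ and $\yy_{k-1}=\g_k-\g_{k-1}$, the two scalars of Barzilai and Borwein \cite{BB} are
\begin{equation*}
\alpha_k^{BB1}=\frac{\sss_{k-1}^{\T}\yy_{k-1}}{\sss_{k-1}^{\T}\sss_{k-1}},\qquad
\alpha_k^{BB2}=\frac{\yy_{k-1}^{\T}\yy_{k-1}}{\sss_{k-1}^{\T}\yy_{k-1}}.
\end{equation*}
Their ratio $\alpha_k^{BB1}/\alpha_k^{BB2}$ equals $\cos^2\theta_k$, where $\theta_k=\angle(\sss_{k-1},\yy_{k-1})$. The ABB method of Zhou et al. \cite{ZGD} takes $\alpha_k^{BB2}$ when $\cos^2\theta_k$ is below a fixed threshold, and $\alpha_k^{BB1}$ otherwise.

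Xu \cite{Xu} replaced this switch by a continuous parameter $m_k\in[0,1]$. The PBB scalar minimizes $\|\alpha^{m_k}\sss_{k-1}-\alpha^{m_k-1}\yy_{k-1}\|_2$ over $\alpha>0$. It is the positive root of a quadratic equation, which we write in the factored form
\begin{equation}\label{PBB}
(\alpha\sss_{k-1}-\yy_{k-1})^{\T}\big(m_k\alpha\sss_{k-1}+(1-m_k)\yy_{k-1}\big)=0.
\end{equation}
The values $m_k=1$, $0$ and $\frac12$ give BB1, BB2 and their geometric mean. The adaptive parameter proposed in \cite{Xu} is
\begin{equation}\label{mk}
m_k=\frac{\zeta_k^{\,q}}{\alpha_k^{BB1}+\zeta_k^{\,q}},\qquad \zeta_k=\frac{\cos^4\theta_k}{\cos^2\theta_{k-1}},
\end{equation}
with recommended exponent $q=8$. The convergence analysis in \cite{Xu} concerns $R$-linear convergence, and the underlying difference equation is suggested there for further study.

The original theoretical argument for the BB method is its $R$-superlinear convergence for $n=2$ \cite{BB}, which holds outside a null set of starting points \cite{Dai13}. Dai et al. \cite{DAY} analyzed the geometric mean step in two dimensions. The work closest to ours is that of Dai et al. \cite{DHL}, who extended this technique to arbitrary steps between the two BB steps. They proved $R$-superlinear convergence under the hypothesis that a complex number formed from the first two gradients lies outside a certain disk. Their result says nothing about starts inside the disk. Xu \cite{Xu2} found stable equilibria for scaled BB1 steps that lie outside the BB interval. In higher dimensions, Yang and Yuan \cite{YY} determined the sharp worst-case asymptotic rate of the BB method. Li et al. \cite{LJH} showed that BB1 is not superlinear on an open set of problems for each $n\ge4$, by a computer-assisted construction of an attracting seven-cycle.

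Both ABB and PBB are designed to improve on the BB method. It is therefore natural to ask whether mixing two superlinear methods can produce a linear one, and whether it matters if the mixing is done by a switch or by interpolation. Our answer has three parts.
\begin{itemize}
\item For $n=2$ we determine exactly where superlinear convergence can be lost. For $m_k\in\{0,1\}$ the region is the tame twindragon, and for $m_k\in[0,1]$ it is the convex hull of this tile. This turns the sufficient condition of \cite{DHL} into a necessary and sufficient one. For constant $m_k$ only one initial state is exceptional.
\item Although the tile has positive area, no semialgebraic alternating rule with finite memory loses superlinear convergence on a set of positive measure. In particular, for $n=2$ the ABB method is $R$-superlinear almost everywhere, for every threshold and every condition number.
\item The adaptive parameter \eqref{mk} does lose superlinear convergence on an open set of problems, already for $n=2$ and with an SD first step. The construction is analytic, covers every $q\ge3$, and extends to every dimension.
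\end{itemize}

Section \ref{sec:normal} derives a normal form of the PBB iteration. Section \ref{sec:convergence} treats arbitrary and constant parameters, Section \ref{sec:alternating} treats alternating rules, and Section \ref{sec:adaptive} treats the parameter \eqref{mk}. Section \ref{sec:example} gives an example with condition number about $22$, and Section \ref{sec:conclusion} lists what remains open. All iterations are in exact arithmetic and without line search, and $\kappa(A)$ denotes the spectral condition number.

\section{A normal form of the PBB method}\label{sec:normal}
Unless stated otherwise, $n=2$ and, after a rotation,
\begin{equation*}
A=c\,\mathrm{diag}(\lambda,1),\qquad c>0,\quad\lambda>1,\qquad L:=\log\lambda.
\end{equation*}
We keep the scale $c$ because \eqref{mk} is not invariant under scaling of $f$. A \emph{run} starts from $\x_1$ and $\alpha_1>0$, and uses \eqref{PBB} for $k\ge2$. We assume that $\g_1$ and $\g_2$ have no zero component, since otherwise the run terminates finitely.

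\subsection{The parameter as a digit}
For $k\ge2$ let
\begin{equation*}
\epsilon_k=\frac{(\g_{k-1}^{(1)})^2}{(\g_{k-1}^{(2)})^2},\quad
w_k=\log(\lambda\epsilon_k),\quad a_k=\frac{\alpha_k}{c},\quad
v_k=\log\frac{a_k-1}{\lambda-a_k},\quad d_k=w_k-v_k.
\end{equation*}
The \emph{initial state} $(w_2,w_3)$ can be any point of $\mathbb R^2$. An SD first step gives $\g_1^{\T}\g_2=0$, so that $\epsilon_2\epsilon_3=1$ and $w_2+w_3=2L$. We also use the function
\begin{equation}\label{Psi}
\Psi(x)=\log\frac{1+e^x}{1+e^x/\lambda},\qquad
\Psi'(x)=\frac{e^x}{1+e^x}-\frac{e^x}{\lambda+e^x}\in(0,1),
\end{equation}
which maps $\mathbb R$ increasingly onto $(0,L)$.

\begin{lemma}\label{lem:normal}
For all $k\ge2$ we have $1<a_k<\lambda$, $\log a_k=\Psi(v_k+L)$, and
\begin{equation}\label{rec}
w_{k+2}=w_{k+1}-2v_k=w_{k+1}-2w_k+2d_k.
\end{equation}
If $m_k=0$ then $d_k=0$, and if $m_k=1$ then $d_k=L$. If $0<m_k<1$, then $d_k$ is the unique solution of
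\begin{equation}\label{digit}
d_k=\Psi\big(\ell_k+\Psi(w_k-d_k+L)\big),\qquad \ell_k:=\log\frac{m_k}{1-m_k}.
\end{equation}
For given $w_k$, every value $d_k\in[0,L]$ is attained by some $m_k\in[0,1]$.
\end{lemma}
\begin{proof}
Since $\sss_{k-1}$ is parallel to $\g_{k-1}$ and $\yy_{k-1}=A\sss_{k-1}$, equation \eqref{PBB} reads
\begin{equation*}
\epsilon_k(\lambda-a_k)\big(m_ka_k+(1-m_k)\lambda\big)=(a_k-1)\big(m_ka_k+1-m_k\big).
\end{equation*}
Hence $1<a_k<\lambda$, no gradient component ever vanishes, and
\begin{equation}\label{ed}
e^{d_k}=\frac{\lambda(m_ka_k+1-m_k)}{m_ka_k+(1-m_k)\lambda},\qquad a_k=\frac{1+\lambda e^{v_k}}{1+e^{v_k}}.
\end{equation}
This gives the formula for $\log a_k$, the two extreme values of $d_k$, and \eqref{digit}. The solution of \eqref{digit} is unique because its right-hand side decreases in $d_k$. Conversely, for each $d_k\in(0,L)$ we can solve \eqref{digit} for $\ell_k$. Finally, $\g_{k+1}=(I-\alpha_k^{-1}A)\g_k$ gives $\epsilon_{k+2}=e^{-2v_k}\epsilon_{k+1}$, which is \eqref{rec}.
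\end{proof}

As in \cite{DAY,DHL}, we diagonalize the linear part of \eqref{rec}. Put
\begin{equation*}
\omega=\frac{1+i\sqrt7}{2},\qquad z_k=\frac{\bar\omega w_k-w_{k+1}}{2L},\qquad \delta_k=\frac{d_k}{L}\in[0,1],\qquad W(z)=-\frac{4}{\sqrt7}\operatorname{Im}z.
\end{equation*}
Using $\omega+\bar\omega=1$ and $\omega\bar\omega=2$, we obtain
\begin{equation}\label{normal}
z_{k+1}=\omega z_k-\delta_k,\qquad w_k=L\,W(z_k).
\end{equation}
Thus $\delta_k$ acts as a digit in base $\omega$, and $\delta_k=m_k$ whenever $m_k\in\{0,1\}$.

\subsection{The tile}
Define the compact sets
\begin{equation*}
\cT=\Big\{\sum_{j\ge1}e_j\omega^{-j}:e_j\in\{0,1\}\Big\},\qquad
\cZ=\Big\{\sum_{j\ge1}e_j\omega^{-j}:e_j\in[0,1]\Big\}.
\end{equation*}
The set $\cT$ is known in tiling theory as the tame twindragon; see \cite{Bandt,NSVW}. It is the union of the two halves $\cT_e=\omega^{-1}(e+\cT)$, $e=0,1$. Let $\Lambda=\mathbb Z+\mathbb Z\omega$, and let $\pi:\mathbb C\to\mathbb C/\Lambda$ be the projection. Since $\omega\Lambda=2\mathbb Z+\mathbb Z\omega$, the digits of BB2 and BB1 represent exactly the two classes of $\Lambda/\omega\Lambda$. Part (ii) of the next lemma is a standard consequence.

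\begin{lemma}\label{lem:tile}
\begin{enumerate}[(i)]
\item $\cZ$ is the convex hull of $\cT$.
\item $\cT$ has nonempty interior.
\item $-1<W(z)<2$ for all $z\in\cZ$, and $\cZ\cap\Lambda=\{0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The set $\cZ$ is convex and contains $\cT$. A finite sum with digits in $[0,1]$ is a convex combination of sums with digits in $\{0,1\}$, and the convex hull of $\cT$ is closed.

(ii) The sums $\sum_{j\le N}e_j\omega^{-j}$ with $e_j\in\{0,1\}$ represent all classes of $\omega^{-N}\Lambda/\Lambda$. So the compact set $\pi(\cT)$ is dense, and $\cT+\Lambda=\mathbb C$. Baire's theorem gives the claim.

(iii) Let $h_j=W(\omega^{-j})$. The first five values are $1,\frac12,-\frac14,-\frac38,-\frac1{16}$, and $|h_j|\le\frac4{\sqrt7}2^{-j/2}$. Hence
\begin{equation}\label{hsum}
\sum_{j\ge1}|h_j|<\frac{35}{16}+0.65<3,\qquad \sum_{j\ge1}h_j=W(-\omega/2)=1.
\end{equation}
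The positive terms therefore sum to less than $2$, and the negative terms to more than $-1$. This proves the bounds. Now let $z=r+s\omega\in\cZ$ with $r,s\in\mathbb Z$. Then $W(z)=-2s$, so $s=0$. Also $\omega z-e\in\cZ$ for some real $e$, and $W(\omega z-e)=-2r$, so $r=0$.
\end{proof}

\section{Convergence analysis}\label{sec:convergence}
We call a run \emph{trapped} if $\{w_k\}$ is bounded. We call it \emph{fast} if there are $C_1,C_2>0$ such that
\begin{equation*}
\exp(-C_12^{k/2})\le\|\g_k\|_2\le\exp(-C_22^{k/2})\quad\text{for all large }k.
\end{equation*}
A fast run is $R$-superlinear, with $R$-order exactly $\sqrt2$.

\begin{theorem}\label{thm:region}
Every run is either fast or trapped. A trapped run has $\inf_k\|\g_{k+1}\|_2/\|\g_k\|_2>0$, and so is not $R$-superlinear. Moreover,
\begin{enumerate}[(i)]
\item some sequence $m_k\in\{0,1\}$ gives a trapped run if and only if $z_2\in\cT$;
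\item some sequence $m_k\in[0,1]$ gives a trapped run if and only if $z_2\in\cZ$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Delta=z_2-\sum_{j\ge1}\delta_{j+1}\omega^{-j}$. By \eqref{normal},
\begin{equation}\label{split}
z_k=\omega^{k-2}\Delta+\sum_{j\ge1}\delta_{k+j-1}\omega^{-j},
\end{equation}
and the last sum lies in $\cZ$. So the run is trapped if and only if $\Delta=0$. Together with Lemma \ref{lem:normal}, this proves (i) and (ii).

By \eqref{ed},
\begin{equation}\label{factors}
\frac{|\g_{k+1}^{(1)}|}{|\g_k^{(1)}|}=\frac{\lambda-1}{1+\lambda e^{v_k}},\qquad
\frac{|\g_{k+1}^{(2)}|}{|\g_k^{(2)}|}=\frac{(\lambda-1)e^{v_k}}{1+\lambda e^{v_k}}.
\end{equation}
In a trapped run $v_k$ is bounded, so both ratios are bounded away from zero.

Suppose that $\Delta\ne0$. Then $v_k=R\,2^{k/2}\cos(k\arg\omega+\vartheta)+O(1)$ for some $R>0$ and $\vartheta\in\mathbb R$. The angle $\arg\omega$ lies between $60^\circ$ and $90^\circ$. Among any seven consecutive indices, the cosine is therefore at least $1/\sqrt2$ for one and at most $-1/\sqrt2$ for another. Hence both $\sum_{j<k}\max\{v_j,0\}$ and $\sum_{j<k}\max\{-v_j,0\}$ lie between two positive multiples of $2^{k/2}$ for large $k$. By \eqref{factors}, these sums equal $-\log|\g_k^{(1)}|$ and $-\log|\g_k^{(2)}|$ up to $O(k)$. The run is fast.
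\end{proof}

\begin{remark}
In our coordinates, the hypothesis of \cite[Theorem 2]{DHL} is $|z_2+\omega/2|>4$. By Theorem \ref{thm:region}, the weakest hypothesis that works for all steps between the two BB steps is $z_2\notin\cZ$. Lemma \ref{lem:tile}(iii) and \eqref{split} give a simple test: a run is fast as soon as $\epsilon_k\notin(\lambda^{-2},\lambda)$ for a single $k$.
\end{remark}

For a constant parameter, the exceptional set shrinks to a point.

\begin{theorem}\label{thm:constant}
Let $m_k=m\in[0,1]$ for all $k$. The run is fast unless
\begin{equation*}
\epsilon_2=\epsilon_3=\epsilon_*:=\frac{m(\lambda+1)+2(1-m)}{m(\lambda+1)+2(1-m)\lambda}.
\end{equation*}
In particular, if $m<1$ and the first step is an SD step, then every run is fast.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:normal}, $w_k$ is a fixed function of $v_k$, namely $v$, $v+L$, or $v+\Psi(\ell+\Psi(v+L))$ with $\ell$ constant. Its derivative lies in $[1,2)$, and its value at $v=0$ is $w_*=\log(\lambda\epsilon_*)$ by \eqref{ed}. Let $v(\cdot)$ be the inverse function, and put $\varphi(u)=2v(w_*+u)-u$. Then $\varphi$ is strictly increasing and $\varphi(0)=0$. With $u_k=w_k-w_*$, equation \eqref{rec} becomes
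\begin{equation*}
u_{k+2}=u_{k+1}-u_k-\varphi(u_k).
\end{equation*}
Consider
\begin{equation*}
V_k=u_k^2-u_ku_{k+1}+u_{k+1}^2+\int_0^{u_k}\varphi(u)\,du,
\end{equation*}
which is positive unless $u_k=u_{k+1}=0$. Since $\varphi$ is increasing,
\begin{align*}
V_{k+1}-V_k&\ge(u_{k+2}-u_k)(u_{k+2}+u_k-u_{k+1})+\varphi(u_k)(u_{k+1}-u_k)\\
&=\varphi(u_k)^2+u_k\varphi(u_k)\ge0.
\end{align*}
If the run is trapped, then $V_k$ is bounded, so $\varphi(u_k)\to0$. Thus $u_k\to0$ and $V_k\to0$. As $V_k$ is nondecreasing, $V_2=0$, that is, $\epsilon_2=\epsilon_3=\epsilon_*$. The last claim follows because an SD step gives $\epsilon_2\epsilon_3=1$, whereas $\epsilon_*<1$ for $m<1$.
\end{proof}

\begin{remark}\label{rem:prescribed}
If the sequence $\{m_k\}$ is prescribed in advance, then almost every initial state gives a fast run. Indeed, each map $(w_k,w_{k+1})\mapsto(w_{k+1},w_{k+2})$ is then a diffeomorphism of the plane with Jacobian at least $2/(1+(\max\Psi')^2)>1$. By \eqref{split}, all images of the set of trapped states lie in one bounded set. So the set of trapped states has area zero.
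\end{remark}

\section{An analysis of alternating methods}\label{sec:alternating}
An \emph{alternating rule} with memory $M\ge0$ takes $m_k\in\{0,1\}$ for all $k$. For $k\ge M+2$, it takes $m_k=0$ exactly when the vector
\begin{equation*}
\Big((\alpha_j^{BB1},\alpha_j^{BB2})_{k-M\le j\le k},\ (m_j)_{k-M\le j<k}\Big)
\end{equation*}
belongs to a fixed semialgebraic set, that is, a set described by finitely many polynomial inequalities and Boolean operations. This set may depend on $A$. The ABB method is an alternating rule with $M=0$.

The area argument of Remark \ref{rem:prescribed} fails for such rules. Each branch $z\mapsto\omega z-e$ doubles area, but there are two branches, and their images may overlap. In the language of data-rate theorems in control \cite{TM}, one bit per step is exactly the critical rate. In fact, the choice ``$m_k=0$ if and only if $z_k\in\cT_0$'' traps every $z_2\in\cT$. We show that a rule which traps a set of positive measure has to reproduce the common boundary of $\cT_0$ and $\cT_1$, and that polynomial tests cannot do so.

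A \emph{regular curve} is a $C^1$ map $\gamma$ from an open interval to $\mathbb C$ with $\gamma'\ne0$. Multiplication by $\omega$ is well defined on the torus $\mathbb C/\Lambda$. The next lemma is a blow-up argument, in the spirit of known results on paths under toral automorphisms \cite{Mane}.

\begin{lemma}\label{lem:torus}
Let $Y$ be a closed proper subset of $\mathbb C/\Lambda$ with $\omega Y\subset Y$. For every regular curve $\gamma$, the set $E=\{t:\pi(\gamma(t))\in Y\}$ has measure zero.
\end{lemma}
\begin{proof}
Otherwise $E$ has a Lebesgue density point $t_0$. The number $\omega/|\omega|$ is not a root of unity, because its square $(-3+i\sqrt7)/4$ is not an algebraic integer. Hence there is a sequence of integers $N\to\infty$ along which $(\omega/|\omega|)^N\gamma'(t_0)$ converges to a vector $\tau\neq0$ that is parallel to no nonzero vector of $\Lambda$. Passing to a subsequence, we may assume that $\pi(\omega^N\gamma(t_0))$ converges to a point $y$.

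Fix $s\in\mathbb R$. Since $t_0$ is a density point, there are $t_N\in E$ with $t_N=t_0+(s+o(1))|\omega|^{-N}$. Then
\begin{equation*}
\omega^N\gamma(t_N)=\omega^N\gamma(t_0)+s\tau+o(1),
\end{equation*}
and so $y+\pi(s\tau)\in Y$. The line $\{y+\pi(s\tau):s\in\mathbb R\}$ is dense in the torus. This contradicts the assumption that $Y$ is closed and proper.
\end{proof}

\begin{lemma}\label{lem:boundary}
The set $\cT_0\cap\cT_1$ is not contained in a finite union of points and regular curves.
\end{lemma}
\begin{proof}
Let $Y$ be the set of points of the torus that have at least two preimages in $\cT$. It is the projection of the union of the sets $\cT\cap(\cT+\nu)$, $\nu\in\Lambda\setminus\{0\}$. Only finitely many of these are nonempty, so $Y$ is closed. By Lemma \ref{lem:tile}(iii), $\pi(0)\notin Y$.

Let $z\ne z'$ be points of $\cT$ with $z-z'\in\Lambda$, so that $|z-z'|\ge1$. Choose $e,e'\in\{0,1\}$ such that $\omega z-e$ and $\omega z'-e'$ lie in $\cT$. These two points are distinct, because $|\omega(z-z')|\ge\sqrt2$. Hence $\omega Y\subset Y$. We also have $\omega(\cT_0\cap\cT_1)=\cT\cap(\cT+1)\subset\pi^{-1}(Y)$. By Lemma \ref{lem:torus}, $\cT_0\cap\cT_1$ meets every regular curve in a set of length zero.

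Suppose that the lemma is false. Then the closed set $\cT_0\cap\cT_1$ has length zero, so almost every horizontal line and almost every vertical line avoids it. For any open disk $B$, the set $B'=B\setminus(\cT_0\cap\cT_1)$ is therefore connected and dense in $B$. If $B\subset\cT$, then $B'$ is the disjoint union of the relatively closed sets $B'\cap\cT_0$ and $B'\cap\cT_1$. It follows that $B\subset\cT_e$ for one $e$. Thus $\cT$ contains the disk $\omega B-e$, whose radius is $\sqrt2$ times that of $B$. Starting from Lemma \ref{lem:tile}(ii) and repeating, we contradict the boundedness of $\cT$.
\end{proof}

\begin{theorem}\label{thm:alternating}
There is a set $\cN\subset\mathbb C$, independent of $A$, which has area zero and meets every line in a set of length zero, such that every alternating rule gives a fast run whenever $z_2\notin\cN$. Consequently every alternating rule is fast for almost every $(\x_1,\alpha_1)$. It is also fast for almost every $\x_1$ when the first step is an SD step.
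\end{theorem}
\begin{proof}
Let $\cN$ be the set of $z$ such that $\{\pi(\omega^kz):k\ge0\}$ is not dense in the torus. For each nonempty set $U$ in a countable base of the torus, the points whose orbits avoid $U$ form a set to which Lemma \ref{lem:torus} applies. Hence $\cN$ is a Borel set that is null on every line. It has area zero by Fubini's theorem.

Suppose that $z_2\notin\cN$ and that the run is trapped. By \eqref{split} and \eqref{normal},
\begin{equation}\label{expansion}
z_k=\sum_{j\ge1}m_{k+j-1}\omega^{-j},\qquad \pi(z_k)=\pi(\omega^{k-2}z_2).
\end{equation}
In particular, every tail of the sequence $\{\pi(z_k)\}$ is dense.

We first show that every finite binary word occurs infinitely often in $\{m_k\}$. Suppose that a word of length $N$ is eventually absent. Then $z_k$ eventually lies in the compact set $X\subset\cT$ of sums whose digits avoid this word. For every $r\ge1$, the set $X$ is covered by $(2^N-1)^r$ translates of $\omega^{-Nr}\cT$, each of area $2^{-Nr}\operatorname{area}(\cT)$. So $X$ has area zero. But $\pi(X)$ is closed and dense, and hence is the whole torus. This is a contradiction.

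Next consider the indices $k\ge M+2$ with $m_{k-M}=\dots=m_{k-1}=0$. For $k-M\le j<k$, equation \eqref{rec} gives $\lambda\epsilon_j=(\epsilon_{j+1}/\epsilon_{j+2})^{1/2}$. Moreover, $\alpha_j^{BB1}$ and $\alpha_j^{BB2}$ are rational functions of $\epsilon_j$. At these indices the rule is therefore a fixed semialgebraic test on $(\epsilon_k,\epsilon_{k+1})\in(0,\infty)^2$. The boundary of a planar semialgebraic set is a finite union of points and regular curves \cite{BCR}, and $(\epsilon_k,\epsilon_{k+1})\mapsto z_k$ is a diffeomorphism onto $\mathbb C$. We obtain a partition $\mathbb C=S_0\cup S_1$ such that $\partial S_0$ is a finite union of points and regular curves, and such that $z_k\in S_{m_k}$ at all these indices.

Let $e\in\{0,1\}$ and $z=\sum_je_j\omega^{-j}\in\cT_e$, with $e_1=e$. For each $N$, the word consisting of $M$ zeros followed by $e_1,\dots,e_N$ occurs in $\{m_k\}$. If $k$ is the position of $e_1$, then $z_k\in S_e$, and $|z_k-z|\le2^{-N/2}\operatorname{diam}\cT$ by \eqref{expansion}. Hence $\cT_e\subset\overline{S_e}$. This gives $\cT_0\cap\cT_1\subset\partial S_0$, which contradicts Lemma \ref{lem:boundary}. So the run is fast.

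Finally, $(\x_1,\alpha_1)\mapsto z_2$ is a submersion onto $\mathbb C$. With an SD first step, $\x_1\mapsto z_2$ is a submersion onto the line given by $w_2+w_3=2L$. In both cases the preimage of $\cN$ is a null set.
\end{proof}

\section{An analysis of the adaptive parameter}\label{sec:adaptive}
We now use \eqref{mk} for $k\ge3$. Since $\zeta_2$ is undefined, we take an SD step followed by a BB1 step, that is, $m_2=1$. We call this the \emph{standard start}.

By Lemma \ref{lem:normal}, $\alpha_k^{BB1}=c\,e^{\Psi(w_k)}$ and $\alpha_k^{BB2}=c\,e^{\Psi(w_k+L)}$. Hence $\log\cos^2\theta_k=C(w_k)$, where $C(w):=\Psi(w)-\Psi(w+L)<0$, and \eqref{mk} becomes
\begin{equation}\label{ell}
\ell_k=2qC(w_k)-qC(w_{k-1})-\Psi(w_k)-\log c.
\end{equation}
By \eqref{digit}, $d_k$ is a smooth function of $(w_{k-1},w_k)$, with
\begin{equation}\label{partials}
\frac{\partial d_k}{\partial w_k}=\sigma_k\big(2qC'(w_k)-\Psi'(w_k)+\psi_k\big),\qquad
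\frac{\partial d_k}{\partial w_{k-1}}=-q\sigma_kC'(w_{k-1}).
\end{equation}
Here
\begin{equation*}
\psi_k=\Psi'(v_k+L),\qquad \chi_k=\Psi'(\ell_k+\log a_k),\qquad \sigma_k=\frac{\chi_k}{1+\chi_k\psi_k}.
\end{equation*}

Strict alternation of BB1 and BB2 has the repelling two-cycle $w_k=\frac34L,\frac14L,\frac34L,\dots$. We choose the scale so that \eqref{mk} has a cycle near this one, on which the derivatives \eqref{partials} cancel the repulsion.

\begin{theorem}\label{thm:adaptive}
Let $q\ge3$, $n\ge2$, $\mathbf b\in\mathbb R^n$, and
\begin{equation}\label{window}
\frac{3}{6q-4}<\chi<\frac{4}{5q-3},\qquad K=\chi(1-\chi)^{(5q-7)/4}.
\end{equation}
For every sufficiently large $\lambda$ the following holds. Let
\begin{equation*}
A_0=c\,\mathrm{diag}(\lambda,\lambda_2,\dots,\lambda_{n-1},1),\qquad c=K^{-1}\lambda^{(3-5q)/4},
\end{equation*}
where $\lambda^{3/4}\ge\lambda_2>\dots>\lambda_{n-1}>1$ if $n>2$. Then there is a point $\bar\x_1$ such that, for all symmetric $A$ near $A_0$ and all $\x_1$ near $\bar\x_1$, the PBB method with \eqref{mk} and the standard start satisfies
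\begin{equation}\label{slow}
1-\kappa(A)^{-3/4}<\lim_{k\to\infty}\frac{\|\g_{k+2}\|_2}{\|\g_k\|_2}<1.
\end{equation}
\end{theorem}
\begin{proof}
In the first four steps, $n=2$ and $A=A_0$.

\emph{Step 1: the limit map.} For $k\ge3$, write $w_k=\frac34L+\xi_k$ if $k$ is odd and $w_k=\frac14L+\xi_k$ if $k$ is even. Then \eqref{rec} becomes
\begin{equation}\label{xirec}
\xi_{k+2}=\xi_{k+1}-2\xi_k+
\begin{cases}2(d_k-L),&k\text{ odd},\\ 2d_k,&k\text{ even}.\end{cases}
\end{equation}
We let $\lambda\to\infty$, with the variables $\xi_k$ in a fixed compact set. All estimates below are uniform on this set. By \eqref{Psi}, for fixed $\tau$ and bounded $s$,
\begin{equation*}
\Psi(\tau L+s)=o(1)+\begin{cases}\log(1+e^s),&\tau=0,\\ \tau L+s,&0<\tau<1,\\ L,&\tau>1,\end{cases}
\end{equation*}
and the derivatives of the error terms also tend to zero. In particular, $C(w_k)=w_k-L+o(1)$, $C'(w_k)\to1$ and $\Psi'(w_k)\to1$ for $k\ge3$.

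Let $k\ge3$ be odd. Since $\log a_k\ge\Psi(w_k)$ and $C(w_{k-1})<0$, equation \eqref{ell} gives
\begin{equation*}
\ell_k+\log a_k\ge2qC(w_k)-\log c=\tfrac34(q-1)L+O(1)\ge\tfrac32L+O(1).
\end{equation*}
Hence $d_k-L\to0$ and $\chi_k\to0$. By \eqref{partials}, the derivatives of $d_k$ tend to zero.

Let $k\ge4$ be even. Then \eqref{ell} gives
\begin{equation*}
\ell_k=-L+\log K+(2q-1)\xi_k-q\xi_{k-1}+o(1).
\end{equation*}
Thus $0\le d_k\le\Psi(\ell_k+L)=O(1)$, and $v_k+L=\frac54L+O(1)$. It follows that $\log a_k=L+o(1)$ and $\psi_k\to0$. Therefore
\begin{equation*}
d_k=\log\big(1+Ke^{(2q-1)\xi_k-q\xi_{k-1}}\big)+o(1),
\end{equation*}
and by \eqref{partials} the first derivatives converge as well.

For odd $k\ge5$, let $G_\lambda$ be the map $(\xi_{k-1},\xi_k,\xi_{k+1})\mapsto(\xi_{k+1},\xi_{k+2},\xi_{k+3})$. We have shown that $G_\lambda$ converges in $C^1$ on compact sets to
\begin{equation*}
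G(u,y,x)=\Big(x,\ x-2y,\ -x-2y+2\log\big(1+Ke^{(2q-1)x-qy}\big)\Big).
\end{equation*}

\emph{Step 2: an attracting fixed point.} Put $D=-\log(1-\chi)>0$. By \eqref{window}, $Ke^{(5q-3)D/4}=\chi/(1-\chi)$. Hence $\xi_*=(\frac34D,\frac14D,\frac34D)$ is a fixed point of $G$. The eigenvalues of $G'(\xi_*)$ are $0$ and those of
\begin{equation*}
J=\begin{bmatrix}-2&1\\-2-2q\chi&-1+(4q-2)\chi\end{bmatrix}.
\end{equation*}
We have $\operatorname{tr}J=-3+(4q-2)\chi$ and $\det J=4-(6q-4)\chi$, so that
\begin{align*}
1-\det J&=(6q-4)\chi-3,\\
1-\operatorname{tr}J+\det J&=8-(10q-6)\chi,\\
1+\operatorname{tr}J+\det J&=2-(2q-2)\chi.
\end{align*}
All three numbers are positive by \eqref{window}. Thus both eigenvalues of $J$ lie in the open unit disk.

Choose a norm and a closed ball $B$ centered at $\xi_*$ on which $\|G'\|<1$. For large $\lambda$, the map $G_\lambda$ is then a contraction of $B$ into itself. Its fixed point tends to $\xi_*$ as $\lambda\to\infty$.

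\emph{Step 3: the standard start enters $B$.} Choose $\bar\x_1$ with $w_2=\frac54L-\frac14D$. The SD step gives $w_3=2L-w_2=\frac34L+\frac14D$. The BB1 step gives $w_4=w_3-2w_2+2L=\frac14L+\frac34D$. By Step 1 for $k=3,4$ and \eqref{xirec}, we have $(\xi_4,\xi_5,\xi_6)=\xi_*+o(1)$. For large $\lambda$ this point lies in the interior of $B$, so $w_k$ converges to a two-cycle.

\emph{Step 4: the rate.} By \eqref{rec}, on the cycle $v_k$ takes the values $\pm v$, where $v=\frac14(L-D)+o(1)$. By \eqref{ed}, the corresponding values of $a_k$ are
\begin{equation*}
a_+=(1+o(1))\lambda,\qquad a_-=(e^{D/4}+o(1))\lambda^{3/4}.
\end{equation*}
Since $\|\g_k\|_2^2=(\g_k^{(2)})^2(1+\epsilon_{k+1})$, the limit in \eqref{slow} exists and equals
\begin{equation*}
(1-a_+^{-1})(1-a_-^{-1})=1-(e^{-D/4}+o(1))\lambda^{-3/4}.
\end{equation*}
For large $\lambda$, this satisfies \eqref{slow}, and $a_+>a_->\lambda^{3/4}$.

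\emph{Step 5: all dimensions and openness.} Fix such a $\lambda$. We add the remaining eigenvalues by a transversal stability argument, as is done for BB1 in \cite{LJH}. Let $A$ be near $A_0$, with eigenvalues $\nu_1>\dots>\nu_n$. In an eigenbasis of $A$, put $\pp_k^{(i)}=(\g_{k-1}^{(i)}/\g_{k-1}^{(n)})^2$ for $i<n$. Then
\begin{equation}\label{pdyn}
\pp_{k+2}^{(i)}=\Big(\frac{\alpha_k-\nu_i}{\alpha_k-\nu_n}\Big)^2\pp_{k+1}^{(i)},
\end{equation}
where $\alpha_k$ is a function of $\pp_{k-1}$, $\pp_k$ and the eigenvalues. The subspace on which $\pp^{(i)}=0$ for $1<i<n$ is invariant, and for $A=A_0$ it contains the cycle found above. The formula for $\alpha_k$ is smooth in a full neighborhood of this cycle.

Consider the two-step map on $(\pp_{k-1},\pp_k,\pp_{k+1})$. Its Jacobian at the cycle is block triangular. One block is similar to the derivative of $G_\lambda$ at its fixed point. By \eqref{pdyn}, the remaining eigenvalues are zero or
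\begin{equation*}
\Big(\frac{(a_+-\lambda_i)(a_--\lambda_i)}{(a_+-1)(a_--1)}\Big)^2<1,\qquad 1<i<n.
\end{equation*}
The two-step map is therefore a contraction of a small ball into itself, in a suitable norm, for all $A$ near $A_0$. Its fixed point depends continuously on $A$.

Choose $\bar\x_1$ so that the first and last gradient components are those of Step 3 and the others vanish. Its run enters the interior of this ball after finitely many steps. The eigenvalues are simple, so these steps depend continuously on $(A,\x_1)$, and all nearby runs enter the ball too. For these runs, $\alpha_k$ tends to a two-cycle $\alpha_\pm$, and the limit in \eqref{slow} is $(1-\nu_n/\alpha_+)(1-\nu_n/\alpha_-)$. It is continuous in $A$, so the strict inequalities persist.
\end{proof}

\begin{remark}
On these problems the adaptive method needs at least of order $\kappa(A)^{3/4}\log(1/\varepsilon)$ iterations to reach a gradient tolerance $\varepsilon\to0$. For $n=2$ and the same starting points, every constant parameter needs only $O(\log\log(1/\varepsilon))$ iterations, by Theorem \ref{thm:constant}. The same is true of ABB from almost all of these points, by Theorem \ref{thm:alternating}.
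\end{remark}

\begin{remark}
The convention $m_2=1$ is not essential. Suppose that $m_2$ is computed from \eqref{mk}, with $\cos^2\theta_1$ set to any fixed number in $(0,1]$. Then $\ell_2\ge\frac14(5q-7)L+O(1)$, so $d_2=L+o(1)$, and the same proof applies.
\end{remark}

\begin{remark}
For $n=2$, a change of the units of $f$ alone restores superlinear convergence. Fix $\lambda$ and the initial state of Step 3, and vary $c$. By \eqref{ell}, $\delta_k\to0$ as $c\to\infty$ and $\delta_k\to1$ as $c\to0$, uniformly in $k\ge3$. By \eqref{split} and \eqref{hsum}, a trapped run would then have $w_3/L$ close to $0$ or to $1$. But $w_3/L$ is close to $\frac34$. Hence the run is fast for all sufficiently large and all sufficiently small $c$.
\end{remark}

\section{An explicit example}\label{sec:example}
Theorem \ref{thm:adaptive} is asymptotic in $\lambda$ and concerns the formula \eqref{mk} itself. The implementation in \cite{Xu} also replaces $m_k$ by $0$ when $m_k<10^{-8}$. The following example has a moderate condition number, and this truncation is inactive near its cycle. The first two step sizes are now free data.

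\begin{proposition}\label{prop:example}
Let $q=8$. There are $\lambda\in(22,22.001)$, $c\approx1.6\times10^{-7}$, and a nonempty open set of data $(\x_1,\alpha_1,\alpha_2)$ for which the PBB method with \eqref{mk} on $A=c\,\mathrm{diag}(\lambda,1)$ satisfies $m_k>0.02$ for all $k\ge3$, and
\begin{equation*}
0.81<\lim_{k\to\infty}\frac{\|\g_{k+2}\|_2}{\|\g_k\|_2}<0.82.
\end{equation*}
\end{proposition}
\begin{proof}
In this proof, the subscripts $j=0,1$ denote the two phases of a cycle. We seek a cycle with $e^{w_0}=\frac{11}4$ and $e^{w_1}=11$. By \eqref{rec}, this means $v_0=-v_1=\log2$, $e^{d_0}=\frac{11}8$ and $e^{d_1}=22$. With $t_j=a_jm_j/(1-m_j)$, equation \eqref{ed} requires
\begin{equation*}
a_0=\frac{1+2\lambda}{3},\qquad a_1=\frac{2+\lambda}{3},\qquad t_0=\frac{3\lambda}{8\lambda-11},\qquad t_1=\frac{21\lambda}{\lambda-22}.
\end{equation*}
Let $\beta_j=e^{\Psi(w_j)}$ and $\gamma_j=e^{C(w_j)}$. The rule \eqref{mk} holds on the cycle if and only if
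\begin{equation}\label{match}
c\,t_j\beta_j=a_j\gamma_j^{16}\gamma_{1-j}^{-8},\qquad j=0,1.
\end{equation}
Such a $c$ exists if and only if
\begin{equation}\label{compat}
\frac{t_1}{t_0}=\Big(\frac{\gamma_1}{\gamma_0}\Big)^{24}\frac{a_1\beta_0}{a_0\beta_1}.
\end{equation}
All these quantities are rational functions of $\lambda$. At $\lambda=22$,
\begin{equation*}
a_0=15,\quad a_1=8,\quad t_0=\tfrac25,\quad \beta_0=\tfrac{10}3,\quad\beta_1=8,\quad\gamma_0=\tfrac{25}{123},\quad\gamma_1=\tfrac{32}{81},
\end{equation*}
and each of these values changes by a relative amount below $10^{-4}$ on $[22,22.001]$. So the right-hand side of \eqref{compat} stays between $1.8\times10^6$ and $2\times10^6$. The left-hand side tends to infinity as $\lambda\downarrow22$, and is below $1.2\times10^6$ at $22.001$. Thus \eqref{compat} has a solution in this interval, and \eqref{match} gives $c\approx1.6\times10^{-7}$.

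The linearization of \eqref{rec} in phase $j$ is $\eta_{k+2}=\eta_{k+1}-P_j\eta_k-R_j\eta_{k-1}$. By \eqref{partials},
\begin{equation*}
P_j=2-2\sigma_j\big(16C'(w_j)-\Psi'(w_j)+\psi_j\big),\qquad R_j=16\sigma_jC'(w_{1-j}).
\end{equation*}
At $\lambda=22$,
\begin{gather*}
\chi_0=\tfrac{15}{56},\quad\psi_0=\tfrac{14}{45},\quad\sigma_0=\tfrac{45}{182},\quad\Psi'(w_0)=\tfrac{28}{45},\\
C'(w_0)=\tfrac{61}{45}-\tfrac{121}{123},\quad C'(w_1)=\tfrac32-\tfrac{242}{243},
\end{gather*}
and each of these values changes by less than $10^{-4}$ on the interval. Also $\sigma_1<\lambda/t_1<5\times10^{-5}$. Hence $(P_0,R_0,P_1,R_1)$ is within $0.01$ of $(-0.79,1.99,2,0)$ in each entry. The characteristic polynomial of the two-step linearization is
\begin{equation*}
\mu^3+(P_0+P_1-1)\mu^2+(P_0P_1+R_0+R_1)\mu-R_0R_1.
\end{equation*}
The absolute values of its three lower coefficients sum to less than $0.75$. So all its roots lie in the open unit disk, and the cycle is attracting.

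The map $(\x_1,\alpha_1,\alpha_2)\mapsto(w_2,w_3,w_4)$ is continuous and onto $\mathbb R^3$. Therefore a nonempty open set of data gives runs that stay near the cycle and converge to it. On the cycle, $m_0\approx\frac2{77}$, $m_1>0.999$, and $(1-a_0^{-1})(1-a_1^{-1})\approx\frac{49}{60}$. This proves both claims.
\end{proof}

For comparison, the worst-case two-step factor of the SD method on this problem is $\big(\frac{\lambda-1}{\lambda+1}\big)^2\approx0.83$.

\section{Concluding remarks}\label{sec:conclusion}
In two dimensions, the PBB parameter acts as a digit in the complex base $(1+i\sqrt7)/2$. A run fails to be superlinear exactly when its digits form an expansion of its initial state. Constant parameters, prescribed sequences and semialgebraic alternating rules produce such expansions only on null sets. The adaptive parameter \eqref{mk} can produce them on an open set. Interpolation with feedback thus has a failure mode that the alternating methods it generalizes do not have.

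Two questions remain open. First, our cycles need a small scale $c$ in a narrow range. We do not know whether \eqref{mk} has attracting cycles under the normalization $c=1$, or how often they occur in practice. Second, Theorem \ref{thm:alternating} depends on the number of available steps being equal to $|\omega|^2=2$. It does not cover the three-term alternating strategies suggested in \cite{Xu}, and it would be useful to know which of them remain superlinear almost everywhere.

\end{document}
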